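# Sharp conditions on the second derivative approximations in a trust region algorithm for equality constrained optimization

Claude

*Autonomous unpublished manuscript*

The trust region algorithm of Powell and Yuan is analysed without a uniform bound on its second derivative approximations $B_k$. We assume bounded problem data and steps, Lipschitz continuous first derivatives and uniformly independent constraint gradients. Let $M_k=\max\{1,\|B_1\|,\ldots,\|B_k\|\}$. The algorithm terminates for every tolerance $\varepsilon>0$ if $\sum M_k^{-4}=\infty$, or if the matrices are positive semidefinite and $\sum M_k^{-2}=\infty$. Both growth conditions are sharp, and for bounded matrices the worst case number of iterations has exact order $\varepsilon^{-4}$. After two small changes to the algorithm, the sharp condition becomes $\sum M_k^{-1}=\infty$ and the order becomes $\varepsilon^{-2}$. Under the usual local assumptions, both algorithms converge superlinearly with no bound on $B_k$.

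*Key words:* Equality constrained optimization, exact penalty functions, global convergence, trust regions, unbounded Hessian approximations, worst case complexity.

## 1. Introduction

The subject of this paper is the problem

$$\text{minimize}\quad f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

$$\text{subject to}\quad c(x)=0, \tag{1.2}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have continuous first derivatives. We write $g=\nabla f$, and $A(x)$ is the $n\times m$ matrix of constraint gradients. Where $A(x)$ has rank $m$, we define

$$\lambda(x)=A(x)^+g(x),\qquad P(x)=I-A(x)A(x)^+,\qquad p(x)=P(x)g(x)=g(x)-A(x)\lambda(x). \tag{1.3}$$

All norms are Euclidean, and a subscript $k$ on these functions denotes evaluation at the iterate $x_k$. The Kuhn–Tucker residual is $\chi_k=\|c_k\|+\|p_k\|$.

Powell and Yuan (1991) solve (1.1)–(1.2) by a trust region algorithm that combines the subproblem of Celis, Dennis and Tapia (1985) with the differentiable exact penalty function of Fletcher (1970). Second derivatives are replaced by symmetric matrices $B_k$. Their Theorem 3.9 states that $\chi_k\le\varepsilon$ is achieved eventually, provided that third derivatives are continuous, that all trial points lie in a compact convex set on which $A(x)$ has full rank, and that the matrices $B_k$ are uniformly bounded. The proof gives no estimate of the number of iterations. Their Theorem 4.7 adds superlinear convergence, again for bounded matrices.

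A uniform bound is seldom available for updated matrices, so it is important to know how fast the numbers

$$M_k=\max\{1,\|B_1\|,\ldots,\|B_k\|\} \tag{1.4}$$

may grow. The answer is well understood when one fixed function is minimized. Powell (1984) allows $M_k=O(k)$ in unconstrained calculations, and the condition $\sum M_k^{-1}=\infty$ is used by Toint (1988), by Grapiglia, Yuan and Yuan (2015) and by Rieussec and Bastin (2026). Sharp iteration counts for growing matrices are due to Leconte and Orban (2023) and to Diouane, Habiboullah and Orban (2024). Results of this kind for composite functions (Yuan, 1985; Grapiglia et al., 2015) apply to nondifferentiable penalty functions. However, an adequate penalty parameter must then be fixed in advance, and the Maratos effect can occur.

For methods that treat (1.2) directly and adjust the penalty parameter, the analyses known to us employ bounded approximations or true second derivatives. Examples are the convergence theory of Dennis, El-Alem and Maciel (1997), and the $O(\varepsilon^{-2})$ bounds of Curtis, O'Neill and Robinson (2024) for deterministic sequential quadratic programming and of Goyens, Eftekhari and Boumal (2024) for Fletcher's function. Dimou and O'Neill (2026) obtain $O(\varepsilon^{-3/2})$ from exact second derivatives, which are not available in our setting. The obstacle to admitting unbounded matrices is that they may force the penalty parameter to diverge, so that no fixed function is reduced.

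We determine the admissible growth exactly for the method of Powell and Yuan, which we call Algorithm I, and for a modification, which we call Algorithm II. Our Assumptions 3.1 require bounded data and steps, Lipschitz continuous first derivatives and uniformly independent constraint gradients. We prove that, if $0<\varepsilon\le1$ and $\chi_k>\varepsilon$ for all $k\le K$, then

$$\sum_{k=1}^K M_k^{-\alpha}\le C\varepsilon^{-\nu}. \tag{1.5}$$

Here $C$ is independent of $\varepsilon$, $K$ and the matrices, and the exponents are as follows.

| Case | Method | Matrices $B_k$ | $\alpha$ | $\nu$ |
|---|---|---|---|---|
| A | Algorithm I | symmetric | 4 | 4 |
| B | Algorithm I | positive semidefinite | 2 | 4 |
| C | Algorithm II | symmetric | 1 | 2 |

In each case, polynomial examples show that (1.5) is sharp under these assumptions, apart from the value of $C$, for every nondecreasing bound on the norms $\|B_k\|$. Thus the convergence theorem of Powell and Yuan extends to $\|B_k\|=O(k^{1/4})$ but to no higher power of $k$. The linear growth that is harmless in unconstrained optimization can defeat their algorithm even when every $B_k$ is positive definite. Algorithm II recovers both the growth condition and the iteration bounds of the unconstrained theory.

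Section 2 states the algorithms. Inequality (1.5) is proved in Section 3, and the examples are given in Section 4. Section 5 establishes superlinear convergence without any bound on $B_k$, and Section 6 comments on the scope of the results.

## 2. The algorithms

In both algorithms the trial step $d_k$ is a global solution of the subproblem

$$\text{minimize}\quad g_k^Td+\tfrac12d^TB_kd\quad\text{subject to}\quad\|c_k+A_k^Td\|\le\zeta_k,\quad\|d\|\le\Delta_k. \tag{2.1}$$

Given constants $0<b_2\le b_1<1$, the number $\zeta_k$ may take any value in the range

$$\min_{\|d\|\le b_1\Delta_k}\|c_k+A_k^Td\|\le\zeta_k\le\min_{\|d\|\le b_2\Delta_k}\|c_k+A_k^Td\|. \tag{2.2}$$

The tangential and normal parts of the step are $\hat d_k=P_kd_k$ and $\bar d_k=d_k-\hat d_k$. The merit function is

$$\phi_k(x)=f(x)-\lambda(x)^Tc(x)+\sigma_k\|c(x)\|^2. \tag{2.3}$$

Its predicted change $D_k$ is that of Powell and Yuan, which we split into the pieces

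$$\begin{aligned}
V_k&=\|c_k\|^2-\|c_k+A_k^Td_k\|^2,\\
T_k&=p_k^Td_k+\tfrac12d_k^TB_k\hat d_k,\\
E_k&=T_k-[\lambda(x_k+d_k)-\lambda_k]^T(c_k+\tfrac12A_k^Td_k),\\
D_k&=E_k-\sigma_kV_k.
\end{aligned} \tag{2.4}$$

We also require the quantities

$$\rho_k=\min\{\Delta_k,\|p_k\|/M_k\},\qquad\tau_k=\|p_k\|\rho_k. \tag{2.5}$$

The two algorithms differ only in the parameters $\eta$ and $\Delta^*$ below. **Algorithm I** has $\eta=0$ and $\Delta^*=\infty$. **Algorithm II** has $\eta=1/16$ and $\Delta_1\le\Delta^*<\infty$.

*Step 0.* Pick $x_1$, $B_1$, $\Delta_1>0$, $\sigma_0>0$ and $\varepsilon\ge0$, and let $k=1$.

*Step 1.* Stop if $\chi_k\le\varepsilon$. Otherwise obtain $d_k$ from (2.1)–(2.2).

*Step 2.* If $E_k+\eta\tau_k\le\frac12\sigma_{k-1}V_k$, let $\sigma_k=\sigma_{k-1}$. Otherwise let

$$\sigma_k=\max\{2\sigma_{k-1},\ 2(E_k+\eta\tau_k)/V_k\}. \tag{2.6}$$

*Step 3.* Form $r_k=[\phi_k(x_k+d_k)-\phi_k(x_k)]/D_k$. Let $x_{k+1}=x_k+d_k$ if $r_k>0$, and $x_{k+1}=x_k$ otherwise. Define

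$$\Delta_k^+=\begin{cases}\max\{\Delta_k,4\|d_k\|\},&r_k>0.9,\\ \Delta_k,&0.1\le r_k\le0.9,\\ \min\{\Delta_k/4,\|d_k\|/2\},&r_k<0.1,\end{cases} \tag{2.7}$$

$$\Delta_{k+1}=\min\{\Delta_k^+,\ \Delta^*(\sigma_0/\sigma_k)^{1/3}\}. \tag{2.8}$$

Choose $B_{k+1}$, increase $k$ by one and return to Step 1.

Algorithm I is exactly the method of Powell and Yuan (1991), Step 2 being a rearrangement of their formulae (2.8)–(2.9). Algorithm II makes two changes. First, the predicted reduction must include a fraction of a tangential Cauchy reduction. Requirements of this type are familiar in sequential quadratic programming, see for instance Lemma 2.2 of Dimou and O'Neill (2026). Secondly, the largest permitted radius shrinks as the penalty parameter grows.

We call iteration $k$ *successful* if $r_k\ge0.1$. It will follow from Lemmas 3.2 and 3.4 that $V_k>0$ if $c_k\ne0$, and that $V_k=0$ and $E_k\le-\tau_k/8<0$ if $c_k=0$. Hence (2.6) is well defined whenever it is used, and $D_k<0$. Further, every iteration satisfies

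$$|D_k|\ge\tfrac12\sigma_kV_k+\eta\tau_k,\qquad|D_k|\ge-E_k, \tag{2.9}$$

and every increase in the penalty parameter satisfies

$$2\sigma_{k-1}\le\sigma_k\le4(E_k+\eta\tau_k)/V_k. \tag{2.10}$$

## 3. Global convergence

The following conditions are imposed on the iterations under consideration. They are implied by the hypotheses of Powell and Yuan, and they do not involve the matrices $B_k$.

**Assumptions 3.1.** There are a convex set $\Omega$ and a number $L\ge1$ with these properties.

(a) The points $x_k$ and $x_k+d_k$ belong to $\Omega$, and $\|d_k\|\le L$.

(b) On $\Omega$ we have $f(x)\ge f(x_1)-L$, the norms of $c$, $g$ and $A$ are at most $L$, and $g$ and $A$ have Lipschitz constant $L$.

(c) On $\Omega$ the matrix $A(x)$ has rank $m$, and $\|A(x)^+\|\le L$.

In this section a *constant* is a positive number that depends only on $L$, $b_1$, $b_2$, $\sigma_0$, $\Delta_1$ and $\Delta^*$. The letter $C$ denotes a constant that may change from line to line. Both $X\lesssim Y$ and $Y\gtrsim X$ mean $X\le CY$. Within proofs we often omit the subscript $k$.

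The assumptions give $\Delta_k\le\max\{\Delta_1,4L\}\lesssim1$. They also imply that $\lambda=(A^TA)^{-1}A^Tg$ is bounded and Lipschitz continuous on $\Omega$. Since $\|c_k+A_k^Td_k\|\le\|c_k\|$, we have $\|c_k+\frac12A_k^Td_k\|\le\|c_k\|$, and therefore

$$|E_k-T_k|\lesssim\|c_k\|\|d_k\|. \tag{3.1}$$

The first four lemmas concern a single iteration. Inequality (3.2) is essentially Lemma 3.3 of Powell and Yuan (1991).

**Lemma 3.2.** *The step satisfies*

$$\|c_k\|-\|c_k+A_k^Td_k\|\ge\min\{\|c_k\|,b_2\Delta_k/L\}, \tag{3.2}$$

$$V_k\gtrsim\|c_k\|\min\{\|c_k\|,\Delta_k\},\qquad\Delta_k\|c_k+A_k^Td_k\|\lesssim V_k, \tag{3.3}$$

$$\|\bar d_k\|\lesssim\min\{\|c_k\|,\Delta_k\},\qquad\|\bar d_k\|^2\lesssim V_k. \tag{3.4}$$

**Proof.** For $c\neq0$ let $t=\min\{1,b_2\Delta/(L\|c\|)\}$. The vector $-t(A^+)^Tc$ has length at most $b_2\Delta$, so $\zeta\le(1-t)\|c\|$. This proves (3.2), which is trivial for $c=0$.

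Multiplication by $\|c\|+\|c+A^Td\|$ gives the first part of (3.3). If $c+A^Td\ne0$, then $t<1$ and $V\ge\|c\|b_2\Delta/L$, which gives the second part. Finally, $\bar d=(A^+)^TA^Td$ and $\|A^Td\|\le2\|c\|$. Together with $\|\bar d\|\le\Delta$ and (3.3), these remarks yield (3.4). □

**Lemma 3.3.** *There is a number $\mu_k\ge0$, which is zero if $\|d_k\|<\Delta_k$, such that*

$$p_k+P_kB_kd_k+\mu_k\hat d_k=0,\qquad(1-b_1)\mu_k\Delta_k\le2\|g_k+B_kd_k\|. \tag{3.5}$$

*Consequently,*

$$T_k=\tfrac12p_k^T\hat d_k-\tfrac12\mu_k\|\hat d_k\|^2=-\tfrac12\hat d_k^TB_kd_k-\mu_k\|\hat d_k\|^2. \tag{3.6}$$

**Proof.** By (2.2), the convex set $F=\{s:\|c+A^Ts\|\le\zeta\}$ contains a point $s^0$ with $\|s^0\|\le b_1\Delta$. Hence its relative interior meets the interior of the trust region. The normal cone of the intersection of the two sets is then the sum of their normal cones (Rockafellar, 1970, Corollary 23.8.1). Thus there exists $\mu\ge0$, vanishing if $\|d\|<\Delta$, such that

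$$(g+Bd+\mu d)^T(s-d)\ge0,\qquad s\in F.$$

Letting $s-d$ range over the null space of $A^T$ gives the equation in (3.5). If $\mu>0$, the choice $s=s^0$ gives

$$\mu(1-b_1)\Delta^2\le\mu d^T(d-s^0)\le2\Delta\|g+Bd\|.$$

To obtain (3.6), multiply the equation in (3.5) by $\hat d^T$ and use $p^Td=p^T\hat d$. □

In order to treat the three cases together, we set $N_k=1$ in Case B and $N_k=M_k$ otherwise.

**Lemma 3.4.** *Every iteration satisfies*

$$E_k\le\tfrac12\min\{0,\ \|p_k\|\|\bar d_k\|-\tfrac14\tau_k\}+C\,(M_kV_k+N_k\|c_k\|\|d_k\|). \tag{3.7}$$

**Proof.** The vector $\hat d$ minimizes

$$Q(s)=p^Ts+\bar d^TBs+\tfrac12s^TBs$$

subject to $A^Ts=0$ and $\|\bar d+s\|\le\Delta$. Hence $Q(\hat d)\le Q(0)=0$. If $p\ne0$ and $\|\bar d\|\le\rho/4$, then $s=-\frac12\rho p/\|p\|$ is admissible, and $M\rho\le\|p\|$ implies

$$Q(s)\le-\tfrac12\tau+\tfrac18M\rho^2+\tfrac18M\rho^2\le-\tfrac14\tau.$$

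In all other situations $\|p\|\|\bar d\|\ge\tau/4$. Therefore we always have

$$Q(\hat d)\le\min\{0,\ \|p\|\|\bar d\|-\tfrac14\tau\}.$$

Now $T=Q(\hat d)-\frac12\bar d^TB\hat d$, so in general $T\le\frac12Q(\hat d)+\frac12M\|\bar d\|\|d\|$. Suppose instead that $B$ is positive semidefinite. Equation (3.5) gives $Q(\hat d)\le-\frac12\hat d^TB\hat d$, and hence $d^TBd\ge0$ implies

$$-\tfrac12\bar d^TB\hat d\le\tfrac14\hat d^TB\hat d+\tfrac14\bar d^TB\bar d\le-\tfrac12Q(\hat d)+\tfrac14M\|\bar d\|^2.$$

Then $T\le\frac12Q(\hat d)+\frac14M\|\bar d\|^2$. In both situations (3.7) follows from (3.1) and (3.4). □

**Lemma 3.5.** *Let $q_k=c(x_k+d_k)-c_k-A_k^Td_k$, and let*

$$\begin{aligned}R_k={}&[f(x_k+d_k)-f(x_k)-g_k^Td_k-\lambda_k^Tq_k]-\tfrac12d_k^TB_k\hat d_k\\&-[\lambda(x_k+d_k)-\lambda_k]^T(\tfrac12A_k^Td_k+q_k).\end{aligned} \tag{3.8}$$

*Then*

$$|r_k-1|\lesssim\|d_k\|+\frac{|R_k|+\sigma_k\|d_k\|^4}{|D_k|},\qquad|R_k|\lesssim M_k\|d_k\|^2. \tag{3.9}$$

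**Proof.** Substituting $c(x+d)=c+A^Td+q$ into (2.3), we find the identity

$$\phi_k(x+d)-\phi_k(x)-D=R+2\sigma(c+A^Td)^Tq+\sigma\|q\|^2.$$

The Lipschitz conditions and $\|d\|\le L$ give $\|q\|\lesssim\|d\|^2$ and $|R|\lesssim M\|d\|^2$. Moreover, (3.3) and (2.9) give

$$\sigma\|c+A^Td\|\|q\|\lesssim\sigma V\|d\|\le2|D|\|d\|.$$

Division by $|D|$ completes the proof. □

For the rest of the section we suppose that $0<\varepsilon\le1$ and that $\chi_k>\varepsilon$ for $k=1,\ldots,K$. All statements refer to these values of $k$. We define

$$\theta_k=\frac{\varepsilon}{M_k},\qquad\gamma_k=\min\Big\{\Delta_k,\ \theta_k,\ \frac{\varepsilon\theta_k}{N_k\Delta_k}\Big\}. \tag{3.10}$$

The sequence $\{\theta_k\}$ is nonincreasing, and $N_k\theta_k\le\varepsilon$. In particular, $\gamma_k=\Delta_k$ whenever $\Delta_k\le\theta_k$. The next lemma shows that constraint violations much smaller than $\gamma_k$ cannot cancel the tangential reduction.

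**Lemma 3.6.** *Every iteration has $\Delta_k^+\gtrsim\min\{\Delta_k,\theta_k\}$. Further, there is a constant $a\le\frac12$ with the following properties.*

(i) *If $\|c_k\|\le a\gamma_k$, then $\sigma_k=\sigma_{k-1}$ and $|D_k|\gtrsim\varepsilon\min\{\Delta_k,\theta_k\}$.*

(ii) *If $\|c_k\|>a\gamma_k$, then $V_k\gtrsim\|c_k\|\gamma_k\gtrsim\gamma_k^2$.*

**Proof.** Since $\Delta^+\ge\|d\|/4$, the first assertion follows from $\|d\|\gtrsim\min\{\Delta,\theta\}$, which we now verify. If $\|c\|\ge\varepsilon/2$, it follows from (3.2), whose left side is at most $L\|d\|$. Otherwise $\|p\|>\varepsilon/2$. Then either $\|d\|=\Delta$, or $\mu=0$ and (3.5) gives $M\|d\|\ge\varepsilon/2$.

Next let $\|c\|\le a\gamma$ with $a\le\frac12$. Then $\|p\|>\varepsilon/2$, so $\rho\ge\frac12\min\{\Delta,\theta\}$ and $\tau\ge\frac14\varepsilon\min\{\Delta,\theta\}$. With implied constants that do not depend on $a$, we have

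$$\begin{aligned}
\|p\|\|\bar d\|&\lesssim a\|p\|\min\{\Delta,\theta\}\lesssim a\tau,\\
MV&\le M\|c\|^2\le aM\theta\min\{\Delta,\theta\}\lesssim a\tau,\\
N\|c\|\|d\|&\le a\min\{N\theta\Delta,\varepsilon\theta\}\lesssim a\tau.
\end{aligned}$$

Thus (3.7) gives $E\le-\tau/8+Ca\tau$. We fix $a$ so small that $E\le-\tau/16$. Then the test of Step 2 is passed, and (i) follows from (2.9). Statement (ii) follows from (3.3) and $\gamma\le\Delta$. □

We speak of iterations of type (i) and type (ii) accordingly. The point of the following lemma is that, in Algorithm I, a very large penalty parameter and a very small radius do not occur together.

**Lemma 3.7.** *Algorithm I satisfies*

$$\sigma_k\lesssim\frac{N_k^2}{\varepsilon\theta_k},\qquad\min\{\Delta_k,\Delta_{k+1}\}\gtrsim\varepsilon\theta_k. \tag{3.11}$$

*Further, there is a constant $\Gamma$ such that*

$$\sigma_k>\Gamma M_k\quad\text{implies}\quad\min\{\Delta_k,\Delta_{k+1}\}\gtrsim\theta_k. \tag{3.12}$$

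**Proof.** An iteration that increases the penalty parameter is of type (ii). For such an iteration, (2.10) and (3.7) give

$$\sigma_k\lesssim M+N\Delta/\gamma. \tag{3.13}$$

We have $\Delta/\gamma\lesssim N/(\varepsilon\theta)$ and $M\le1/(\varepsilon\theta)$. Because $N_k^2/(\varepsilon\theta_k)$ is nondecreasing and at least one, the first part of (3.11) holds for every $k$. In particular, $\sigma_k\lesssim\varepsilon/\theta_k^3$. Inequality (3.13) also provides a constant $C_1$ such that any increase made while $\Delta_k\le\theta_k$ gives $\sigma_k\le C_1M_k$.

We claim that there is a constant $C_2$ such that $\Delta\le\theta/4$ implies

$$|r-1|\le C_2\Big(\frac\Delta\theta+\min\Big\{\frac M\sigma,\frac{\Delta}{\varepsilon\theta}\Big\}\Big). \tag{3.14}$$

On an iteration of type (i) we have $|D|\gtrsim\varepsilon\Delta$. Hence (3.9) gives $|r-1|\lesssim\Delta+\Delta/\theta+(\Delta/\theta)^3$, which is sufficient.

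On an iteration of type (ii) we have $\gamma=\Delta$, so

$$|D|\gtrsim\sigma\|c\|\Delta\gtrsim\sigma\Delta^2. \tag{3.15}$$

Thus $|r-1|\lesssim\Delta+M\Delta^2/|D|$, and (3.14) will follow if we also show that $|D|\gtrsim\varepsilon^2\Delta$. This is immediate from (3.15) when $\|c\|\ge\varepsilon/2$. Otherwise $\|p\|>\varepsilon/2$ and $\|Bd\|\le\varepsilon/4<\|p\|/2$. Multiplying the equation in (3.5) by $p^T$, we find $\mu p^T\hat d\le-\frac12\|p\|^2$. Hence $\mu>0$, while the inequality in (3.5) gives $\mu\Delta\lesssim1$. It follows from (3.6), (3.1), (2.9) and (3.15) that

$$\varepsilon^2\Delta\lesssim\frac{\|p\|^2}{4\mu}\le-T\le-E+C\|c\|\Delta\lesssim|D|.$$

The claim is proved.

Let $\Gamma=\max\{\sigma_0,C_1,2C_2\}$. An unsuccessful iteration has $|r-1|>0.9$. By (3.14) it therefore has $\Delta_k\gtrsim\varepsilon\theta_k$, and it has $\Delta_k\gtrsim\theta_k$ if $\sigma_k>\Gamma M_k$. In view of Lemma 3.6, there is a constant $a'\le\min\{1,\Delta_1\}$ such that every unsuccessful iteration gives $\Delta_{k+1}\ge a'\varepsilon\theta_k$, and gives $\Delta_{k+1}\ge a'\theta_k$ if $\sigma_k>\Gamma M_k$. Successful iterations do not reduce the radius, so the second part of (3.11) follows by induction.

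We also prove (3.12), with the constant $a'$, by induction. Let $\sigma_k>\Gamma M_k$. If $\sigma_k>\sigma_{k-1}$, then $\Delta_k>\theta_k$ because $\Gamma\ge C_1$. If $\sigma_k=\sigma_{k-1}$, then $k\ge2$ because $\Gamma\ge\sigma_0$, and $\sigma_{k-1}>\Gamma M_{k-1}$. The induction hypothesis then gives $\Delta_k\ge a'\theta_{k-1}$. In both situations $\Delta_k\ge a'\theta_k$. Hence $\Delta_{k+1}\ge a'\theta_k$, whether or not the iteration is successful. □

For Algorithm II we obtain a better bound on the radius. We also find that the increases in $\sigma_k$, however numerous, add only a bounded amount to the merit function.

**Lemma 3.8.** *Algorithm II satisfies*

$$\min\{\Delta_k,\Delta_{k+1}\}\gtrsim\theta_k,\qquad|D_k|\gtrsim\varepsilon\theta_k, \tag{3.16}$$

$$\sum_{k=1}^K(\sigma_k-\sigma_{k-1})\|c_k\|^2\lesssim1. \tag{3.17}$$

**Proof.** One of $\|p\|$ and $\|c\|$ exceeds $\varepsilon/2$. Hence (2.9) and (3.3) give, on every iteration,

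$$|D|\ge\tfrac1{16}\tau+\tfrac12\sigma_0V\gtrsim\varepsilon\min\{\Delta,\theta\}. \tag{3.18}$$

Define the nonincreasing sequence $\delta_k=\min\{\theta_k,(\varepsilon/\sigma_k)^{1/3}\}$. If $\Delta\le\delta$, then (3.9) and (3.18) imply

$$|r-1|\lesssim\Delta+\Delta/\theta+\sigma\Delta^3/\varepsilon\lesssim\Delta/\delta.$$

Thus an unsuccessful iteration has $\Delta\gtrsim\delta$, and so $\Delta^+\gtrsim\delta$ by Lemma 3.6. A successful iteration has $\Delta^+\ge\Delta$. The second term in (2.8) is also at least a constant multiple of $\delta$. By induction,

$$\min\{\Delta_k,\Delta_{k+1}\}\gtrsim\delta_k. \tag{3.19}$$

Suppose that iteration $k$ increases the penalty parameter, so that it is of type (ii). From (3.7) and (3.4) we have

$$E+\tfrac1{16}\tau\lesssim\|c\|+MV+M\|c\|\Delta.$$

Since $N=M$, we also have $\Delta/\gamma\le1+\Delta^2/\theta^2$. Therefore (2.10) and (3.19) give

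$$\sigma_k\lesssim M+\Big(\frac1\Delta+M\Big)\frac\Delta\gamma\lesssim\frac M{\theta^2}+\frac1\Delta\lesssim\frac\varepsilon{\theta^3}+\Big(\frac{\sigma_k}\varepsilon\Big)^{1/3}.$$

It follows that $\sigma_k\lesssim\max\{\varepsilon/\theta_k^3,\varepsilon^{-1/2}\}=\varepsilon/\theta_k^3$. The right side is nondecreasing and at least one, so this bound holds for all $k$. Hence $\delta_k\gtrsim\theta_k$, and (3.16) follows from (3.19) and (3.18).

It remains to prove (3.17). Equations (3.6) and (3.1) give $E+\tau/16\le C\Delta$, a bound that does not involve $B$. At an increase, therefore, (2.10) and (3.3) yield

$$\sigma_k\|c\|\min\{\|c\|,\Delta\}\lesssim\Delta.$$

If $\|c\|\le\Delta$, then $\sigma_k\|c\|^2\lesssim\Delta_k\le\Delta^*(\sigma_0/\sigma_{k-1})^{1/3}$. Otherwise $\sigma_k\|c\|\lesssim1$, and so $\sigma_k\|c\|^2\lesssim1/\sigma_k$. At the $i$th increase we have $\sigma_{k-1}\ge2^{i-1}\sigma_0$. Its contribution to (3.17) is therefore at most $C2^{-i/3}$, and these numbers are summable. □

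The last lemma is a quantitative form of an argument of Powell (1984). Let $S$ be the set of successful iterations among the first $K$.

**Lemma 3.9.** *For both algorithms and every $\alpha\ge1$,*

$$\sum_{k=1}^KM_k^{-\alpha}\le2\sum_{k\in S}M_k^{-\alpha}+C\,(1+|\log\varepsilon|). \tag{3.20}$$

**Proof.** Let $j_k=-1$ for $k\in S$ and $j_k=1$ otherwise. Then $\Delta_{k+1}\le4^{-j_k}\Delta_k$. By Lemmas 3.7 and 3.8, there is a constant $C\ge1$ such that

$$j_1+\cdots+j_k\le\log_4(\Delta_1/\Delta_{k+1})\le H_k,\qquad H_k=\log_4(CM_k/\varepsilon^2).$$

Put $M_0=1$, which defines $H_0\ge0$. Since the weights $M_k^{-\alpha}\le1$ are nonincreasing, summation by parts gives

$$\sum_{k=1}^Kj_kM_k^{-\alpha}\le H_0+\sum_{k=1}^KM_k^{-\alpha}(H_k-H_{k-1})\le H_0+\sum_{k=1}^K\int_{M_{k-1}}^{M_k}\frac{dt}{t^2}\le H_0+1.$$

The left side equals $\sum_{k\le K}M_k^{-\alpha}-2\sum_{k\in S}M_k^{-\alpha}$. □

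We are ready for the main result.

**Theorem 3.10.** *Let $(\alpha,\nu)$ be $(4,4)$ in Case A, $(2,4)$ in Case B and $(1,2)$ in Case C. Let $0<\varepsilon\le1$. If the first $K$ iterations satisfy Assumptions 3.1 and $\chi_k>\varepsilon$, then*

$$\sum_{k=1}^KM_k^{-\alpha}\le C\varepsilon^{-\nu}, \tag{3.21}$$

*where $C$ depends only on $L$, $b_1$, $b_2$, $\sigma_0$, $\Delta_1$ and $\Delta^*$.*

*In particular, if Assumptions 3.1 hold throughout and $\sum M_k^{-\alpha}=\infty$, then the algorithm stops for every $\varepsilon>0$. When $\varepsilon=0$, it either stops at a Kuhn–Tucker point or gives $\liminf\chi_k=0$.*

**Proof.** On $\Omega$ the function $f-\lambda^Tc$ is bounded below by $\ell=f(x_1)-L-L^3$, and we have $\phi_0(x_1)-\ell\lesssim1$. Step 3 ensures that $\phi_k(x_k)-\phi_k(x_{k+1})$ is nonnegative for all $k$, and that it is at least $0.1|D_k|$ for $k\in S$.

In Cases A and B we divide the merit function by the penalty parameter, a device used for example by Byrd, Gilbert and Nocedal (2000). The numbers

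$$\Psi_k=\frac{\phi_{k-1}(x_k)-\ell}{\sigma_{k-1}}=\frac{f(x_k)-\lambda_k^Tc_k-\ell}{\sigma_{k-1}}+\|c_k\|^2$$

are nonnegative and nonincreasing, and $\Psi_k-\Psi_{k+1}\ge0.1|D_k|/\sigma_k$ for $k\in S$. Hence $\sum_{k\in S}|D_k|/\sigma_k\lesssim1$. We assert that

$$|D_k|/\sigma_k\gtrsim(\varepsilon\theta_k/N_k)^2=\varepsilon^4M_k^{-\alpha}. \tag{3.22}$$

There are three possibilities.

- The iteration is of type (ii). Then $|D|/\sigma\ge V/2\gtrsim\gamma^2$, and $\varepsilon\theta\lesssim\Delta\lesssim1$ gives $\gamma\gtrsim\varepsilon\theta/N$.
- It is of type (i) and $\sigma>\Gamma M$. Then $|D|\gtrsim\varepsilon\theta$ by (3.12), while $\sigma\lesssim N^2/(\varepsilon\theta)$.
- It is of type (i) and $\sigma\le\Gamma M$. Then $|D|\gtrsim\varepsilon^2\theta$ by (3.11), so $|D|/\sigma\gtrsim\varepsilon\theta^2\ge(\varepsilon\theta/N)^2$.

Thus (3.22) holds, and $\sum_{k\in S}M_k^{-\alpha}\lesssim\varepsilon^{-4}$.

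In Case C we add the reductions in the merit function without scaling. By (3.17),

$$0.1\sum_{k\in S}|D_k|\le\phi_0(x_1)-\ell+\sum_{k=1}^K(\sigma_k-\sigma_{k-1})\|c_k\|^2\lesssim1.$$

Hence (3.16) gives $\sum_{k\in S}M_k^{-1}\lesssim\varepsilon^{-2}$.

In all cases Lemma 3.9 now yields (3.21). If the series diverges, then (3.21) excludes any infinite sequence of iterations with $\inf\chi_k>0$, which proves the remaining statements. □

For example, suppose that $\|B_k\|=O(k^s)$. Then the number of iterations is $O(\varepsilon^{-\nu/(1-\alpha s)})$ when $0\le s<1/\alpha$, and it is at most $\exp(O(\varepsilon^{-\nu}))$ when $s=1/\alpha$.

## 4. Sharpness of the global bounds

Let $1\le\beta_1\le\beta_2\le\cdots$ be any prescribed bounds on the norms of the matrices, and let $0<\varepsilon\le0.01$. We take $\sigma_0=1$ and $\Delta_1=2/b_2$, with $\Delta^*=\Delta_1$ in Algorithm II.

For Cases A and B we write $x=(u,v,w,z)^T$ and use the problem

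$$f(x)=\varepsilon u+v(z-w^3),\qquad c(x)=z-w^3. \tag{4.1}$$

Here $A=(0,0,-3w^2,1)^T$ and $g=(\varepsilon,c,0,0)^T+vA$. Consequently,

$$\lambda(x)=v,\qquad p(x)=(\varepsilon,c(x),0,0)^T,\qquad f-\lambda c=\varepsilon u. \tag{4.2}$$

The iterates will oscillate widely in $v$ while $u$ hardly moves. Let $\alpha=4$ in Case A and $\alpha=2$ in Case B. Define $\omega_k=(64\varepsilon^2\beta_k^{-\alpha/2})^{1/3}$ for $k\ge1$, and $\omega_0=\omega_1$. Put $w_k=(-1)^k\omega_k$ for $k\ge0$. The other components of $x_k$, for $k\ge1$, are

$$\begin{gathered}v_k=\tfrac12(-1)^k,\qquad z_k=w_k^3-(w_k-w_{k-1})^2(w_k+2w_{k-1}),\\ u_1=0,\qquad u_{k+1}=u_k-2c_{k+1}^2/\varepsilon,\end{gathered} \tag{4.3}$$

where $c_k=z_k-w_k^3$.

**Lemma 4.1.** *There are symmetric matrices with $\|B_k\|\le\beta_k$ for which Algorithm I, applied to (4.1), generates the infinite sequence (4.3), with $\chi_k>\varepsilon$ and $r_k=\sigma_k=1$ for all $k$. Each $B_k$ is positive definite on the null space of $A_k^T$, and it is positive definite if $\alpha=2$.*

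**Proof.** With $t=\omega_k/\omega_{k-1}\in(0,1]$, we have $c_k=(-1)^k\omega_{k-1}^3(2+3t-t^3)$. Thus $c_k$ has the sign $(-1)^k$, and

$$128\varepsilon^2\beta_k^{-\alpha/2}\le|c_k|\le4\omega_{k-1}^3\le256\varepsilon^2. \tag{4.4}$$

In particular, (4.2) gives $\chi_k>\varepsilon$.

Let $d_k=x_{k+1}-x_k$. The identity

$$w_{k+1}^3-w_k^3-3w_k^2(w_{k+1}-w_k)=(w_{k+1}-w_k)^2(w_{k+1}+2w_k)$$

shows that $c_k+A_k^Td_k=0$. Hence $\|\bar d_k\|=|c_k|/\|A_k\|$.

The second component of $d_k$ is $-(-1)^k$. The moduli of the other three are at most $0.14$, $0.38$ and $0.07$. Because the second coordinate vector is in the null space of $A_k^T$, and because $\|A_k\|\le2$, we obtain

$$1\le\|\hat d_k\|\le\|d_k\|<2,\qquad\|\bar d_k\|\ge\tfrac12|c_k|,\qquad p_k^T\hat d_k=-|c_k|-2c_{k+1}^2. \tag{4.5}$$

Let $\kappa=8\varepsilon^2/\beta_k$ if $\alpha=4$, and let $\kappa=0$ if $\alpha=2$. In both cases $\kappa+|c|\ge8\varepsilon^2/\beta_k$. The vector $y=\kappa\hat d-p$ lies in the null space of $A^T$, and $y^T\hat d\ge\kappa\|\hat d\|^2+|c|>0$. We choose

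$$B_k=\frac{yy^T}{y^T\hat d}+\frac14\Big(I-\frac{\hat d\hat d^T}{\|\hat d\|^2}\Big)-\kappa\,\frac{\hat d\bar d^T+\bar d\hat d^T}{\|\bar d\|^2}. \tag{4.6}$$

The sum of the first two terms is positive definite. The quadratic form of the third vanishes on the null space of $A^T$, and this term is absent if $\alpha=2$. Thus $B_k$ has the stated definiteness.

The norm of the first term is at most

$$\frac{2\kappa^2\|\hat d\|^2+2c^2+2\varepsilon^2}{\kappa\|\hat d\|^2+|c|}\le2\kappa+2|c|+\frac{2\varepsilon^2}{\kappa+|c|}\le\frac14+\frac{\beta_k}4.$$

The norm of the second is $\frac14$. The norm of the third is $\kappa\|\hat d\|/\|\bar d\|\le4\kappa/|c|\le\beta_k/4$, by (4.4) and (4.5). Hence $\|B_k\|\le\beta_k$. Direct multiplication gives

$$P_kB_kd_k=y-\kappa\hat d=-p_k. \tag{4.7}$$

Assume inductively that the algorithm has reached $x_k$ with $\sigma_{k-1}=1$ and $\Delta_k\ge2/b_2$. Then $\|d_k\|<b_2\Delta_k$, so (2.2) forces $\zeta_k=0$. By (4.7) and the definiteness of $B_k$ on the null space, $d_k$ is the unique solution of (2.1).

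It also follows from (4.7) and (4.5) that $T_k=\frac12p_k^T\hat d_k=-\frac12|c_k|-c_{k+1}^2$. Therefore

$$E_k=T_k-\tfrac12(v_{k+1}-v_k)c_k=-c_{k+1}^2<0.$$

Hence $\sigma_k=1$ and $D_k=-c_{k+1}^2-c_k^2$. By (4.2) and (4.3), the actual change in $\phi_k=\varepsilon u+c^2$ has the same value. Thus $r_k=1$, the step is accepted and $\Delta_{k+1}\ge\Delta_k$, which completes the induction. □

**Theorem 4.2.** *Consider any of Cases A, B and C, with its exponents $(\alpha,\nu)$ and the initial parameters above. For every nondecreasing sequence $\beta_k\ge1$ and every $\varepsilon\in(0,0.01]$, there are a polynomial problem with $n=4$ and $m=1$, a starting point, and matrices of the relevant class with $\|B_k\|\le\beta_k$, that have two properties.*

(i) *The inequality $\chi_k>\varepsilon$ holds for all $k$.*

(ii) *The first $K$ iterations satisfy Assumptions 3.1, with $L=10$ and $\Omega=[-1/\varepsilon,0]\times[-1,1]^3$, whenever*

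$$\sum_{k=1}^K\beta_k^{-\alpha}\le2^{-17}\varepsilon^{-\nu}. \tag{4.8}$$

*Consequently, under Assumptions 3.1, the bounds $\|B_k\|\le\beta_k$ guarantee termination for all problems and all positive tolerances if and only if $\sum\beta_k^{-\alpha}=\infty$.*

**Proof.** In Cases A and B we use Lemma 4.1. Inequality (4.4) gives

$$\varepsilon|u_{K+1}|=2\sum_{k=1}^Kc_{k+1}^2\le32\sum_{k=1}^K\omega_k^6=2^{17}\varepsilon^4\sum_{k=1}^K\beta_k^{-\alpha}.$$

Hence (4.8) keeps $x_1,\ldots,x_{K+1}$ in $\Omega$. On this set we have $|f|\le3$, $|c|\le2$ and $1\le\|A\|\le4$. We also have $\|g\|\le4$, and the second derivative matrices of $f$ and $c$ have norms at most $8$. Thus $L=10$ is suitable.

Case C needs only an example of the kind that is familiar in unconstrained optimization. Let $f=2\varepsilon u$, $c=z$, $x_1=0$ and $B_k=\beta_kI$. Then $c_k=0$, $\sigma_k=1$, $\chi_k=2\varepsilon$ and $r_k=2$, and iteration $k$ reduces $u$ by $2\varepsilon/\beta_k$. Again (4.8) keeps the iterates in $\Omega$, and $L=10$ is suitable.

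If $\sum\beta_k^{-\alpha}<\infty$, we choose $\varepsilon$ so small that (4.8) holds for every $K$. The algorithm then runs forever in a compact set without reducing $\chi_k$ to $\varepsilon$. The converse is Theorem 3.10, because $M_k\le\beta_k$. □

These examples of nontermination satisfy every hypothesis of Theorem 3.9 of Powell and Yuan except the uniform bound on $B_k$. Further, the choice $\beta_k=1$ shows that Algorithm I may need a multiple of $\varepsilon^{-4}$ iterations with positive definite matrices of norm at most one. This worst case is taken over problems that share the constant $L$. The diameter of $\Omega$, which does not enter Theorem 3.10, grows as $\varepsilon$ decreases.

## 5. Local superlinear convergence

We now set $\varepsilon=0$, and we suppose that either algorithm generates an infinite sequence that satisfies Assumptions 3.1. The additional hypotheses are those of Section 4 of Powell and Yuan (1991), except that third derivatives are not needed and the matrices may be unbounded.

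**Assumptions 5.1.** (a) The iterates converge to a Kuhn–Tucker point $x^*$, near which $f$ and $c$ are twice continuously differentiable.

(b) Let $\lambda^*=\lambda(x^*)$. The second derivative matrix $W$ of $f-\lambda^{*T}c$ at $x^*$ is positive definite on the null space of $A(x^*)^T$.

(c) The matrices satisfy $\|P_k(B_k-W)d_k\|=o(\|d_k\|)$.

In this section constants may depend on the whole sequence of iterations, and inequalities are asserted for sufficiently large $k$. We shall use the remark that, for each $t>0$, there is a number $C_t$ such that

$$\|c_k\|\|d_k\|\le t\|d_k\|^2+C_tV_k. \tag{5.1}$$

Indeed, (3.3) gives $\|c_k\|^2\lesssim V_k$ if $\|c_k\|\le\Delta_k$, and it gives $\|c_k\|\|d_k\|\lesssim V_k$ otherwise.

**Lemma 5.2.** *We have $\|d_k\|\lesssim\chi_k$, so $d_k\to0$. Further, there is a number $\xi>0$ such that*

$$E_k\le-\xi\|d_k\|^2-\mu_k\|\hat d_k\|^2+CV_k,\qquad|D_k|\gtrsim\|d_k\|^2. \tag{5.2}$$

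**Proof.** Since $P_k\to P(x^*)$, Assumption 5.1(b) provides $\xi>0$ such that $\hat d^TW\hat d\ge8\xi\|\hat d\|^2$. Assumption 5.1(c) and the identity $\|\hat d\|^2=\|d\|^2-\|\bar d\|^2$ then give

$$\hat d^TBd=\hat d^TW\hat d+\hat d^TW\bar d+o(\|d\|^2)\ge4\xi\|d\|^2-C\|\bar d\|^2. \tag{5.3}$$

By (3.5), the left side is at most $\|p\|\|d\|$. Hence $\|d\|\lesssim\|p\|+\|\bar d\|\lesssim\chi$.

Substituting (5.3) into (3.6) and using (3.4), we obtain $T\le-2\xi\|d\|^2-\mu\|\hat d\|^2+CV$. The first part of (5.2) follows from (3.1) and (5.1). By (2.9), it implies $\xi\|d\|^2\le-E+CV\lesssim|D|$. □

The cancellation in the next proof is the one found by Powell and Yuan in their Lemma 4.6.

**Lemma 5.3.** *The ratios satisfy $|r_k-1|\le o(1)+C\sigma_k\|d_k\|^2$.*

**Proof.** The function $\lambda$ is continuously differentiable near $x^*$. The identity $\lambda(x)-\lambda^*=A(x)^+[g(x)-A(x)\lambda^*]$ shows that its Jacobian at $x^*$ is $A(x^*)^+W$. Therefore

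$$[\lambda(x_k+d_k)-\lambda_k]^TA_k^Td_k=d_k^TW\bar d_k+o(\|d_k\|^2).$$

Apart from errors that are $o(\|d\|^2)$, the three terms of (3.8) are thus $\frac12d^TWd$, $-\frac12d^TW\hat d$ and $-\frac12d^TW\bar d$. Their sum is zero, so $R=o(\|d\|^2)$. The lemma follows from (3.9) and (5.2). □

**Lemma 5.4.** *The penalty parameter is increased only finitely often.*

**Proof.** Each increase at least doubles $\sigma_k$, so it suffices to prove boundedness. For Algorithm I this follows at once from (2.10) and (5.2).

For Algorithm II we first show that

$$E_k+\tfrac1{16}\tau_k\le CV_k/\Delta_k, \tag{5.4}$$

remembering that $V_k\lesssim V_k/\Delta_k$.

Suppose that $\mu\|\hat d\|>\frac12\|p\|$, so that $\|d\|=\Delta$. If $\|\hat d\|\ge\frac12\Delta$, then $\mu\|\hat d\|^2\ge\frac14\tau$. Otherwise $\|\bar d\|\ge\frac12\Delta$, so (3.4) gives $V\gtrsim\Delta^2$, and hence $\tau\le L\Delta\lesssim V/\Delta$. In both situations (5.4) follows from (5.2).

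Suppose instead that $\mu\|\hat d\|\le\frac12\|p\|$. Then (3.5) and Assumption 5.1(c) give $\|p\|\le2\|PBd\|\lesssim\|d\|$. If $M_k\to\infty$, we have $\tau\le\|p\|^2/M=o(\|d\|^2)$, and again (5.2) gives (5.4). If $\{M_k\}$ is bounded, then (3.7) and (3.4) give

$$E\le-\tfrac18\tau+C(V+\|c\|\|d\|).$$

Averaging this inequality with the first part of (5.2), and applying (5.1), we find $E\le-\frac1{16}\tau+CV$. Thus (5.4) holds in every situation.

By (2.10) and (5.4), every late increase has $\sigma_k\lesssim1/\Delta_k$. On the other hand, Lemma 5.3 shows that every late unsuccessful iteration has $\sigma_k\|d_k\|^2\gtrsim1$, and hence $\Delta_k^+\ge\|d_k\|/4\gtrsim\sigma_k^{-1/2}$. Successful iterations have $\Delta_k^+\ge\Delta_k$, and the second term of (2.8) is at least a constant multiple of $\sigma_k^{-1/2}$. Induction therefore gives $\Delta_k\gtrsim\sigma_k^{-1/2}$. Consequently every late increase has $\sigma_k\lesssim\sigma_k^{1/2}$, so the penalty parameters are bounded. □

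**Theorem 5.5.** *Let Assumptions 3.1 and 5.1 hold for Algorithm I or Algorithm II. Then, for all large $k$, the trust region bound is inactive, $c_k+A_k^Td_k=0$ and $x_{k+1}=x_k+d_k$. Moreover, $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$.*

**Proof.** Lemmas 5.2–5.4 give $r_k\to1$. Since $\sigma_k$ is eventually constant, (2.7) and (2.8) keep $\Delta_k$ away from zero. Because $d_k\to0$ and $c_k\to0$, we have $\|d_k\|<\Delta_k$, $\mu_k=0$ and $\zeta_k=0$ for all large $k$, and these steps are accepted.

The rate follows by the argument of Boggs, Tolle and Wang (1982), which we include to show that it needs no bound on $B_k$. Let $e_k=x_k-x^*$. Taylor expansions give

$$c_k=A_k^Te_k+o(\|e_k\|),\qquad p_k=P_k(g_k-A_k\lambda^*)=P_kWe_k+o(\|e_k\|).$$

In particular, $\|d_k\|\lesssim\chi_k\lesssim\|e_k\|$. We also have $c_k+A_k^Td_k=0$, while (3.5) and Assumption 5.1(c) give $p_k+P_kWd_k=o(\|d_k\|)$. Hence both $A_k^Te_{k+1}$ and $P_kWe_{k+1}$ are $o(\|e_k\|)$.

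By Assumption 5.1(b), the linear map $e\mapsto(A(x^*)^Te,\ P(x^*)We)$ is injective. The corresponding maps at $x_k$ converge to it, so $\|e_{k+1}\|=o(\|e_k\|)$. □

## 6. Discussion

The exponents for Algorithm I have a simple explanation. Its penalty test guarantees only a reduction of order $\|c_k\|^2$ near the feasible set, and any further reduction must come from the tangential step. That contribution, of order $\varepsilon^2/M_k$, can be cancelled on a long step. The multiplier term in (2.4) can cancel it when $\|c_k\|$ is of order $\varepsilon^2/M_k$. For indefinite matrices, the term $\bar d_k^TB_k\hat d_k$ can do so when $\|c_k\|$ is only of order $\varepsilon^2/M_k^2$. The squares of these two quantities are the reductions in (3.22). In the examples of Section 4 every ratio $r_k$ of Algorithm I equals one, so the ratio test gives no warning of the slow progress.

In Algorithm II, the term $\eta\tau_k$ prevents this cancellation by raising the penalty parameter, and the bound (2.8) limits the cost of doing so. The exponent $\frac13$ in (2.8) matches the estimate $\sigma_k\lesssim\varepsilon/\theta_k^3$, so this bound never forces the radius below a constant multiple of $\varepsilon/M_k$.

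Case C covers every updating method that satisfies $\|B_{k+1}\|\le\|B_k\|+C$. An example is the symmetric Broyden formula of Powell,

$$B_{k+1}=\Pi_kB_k\Pi_k+\frac{y_kd_k^T+d_ky_k^T}{\|d_k\|^2}-\frac{(y_k^Td_k)\,d_kd_k^T}{\|d_k\|^4},\qquad\Pi_k=I-\frac{d_kd_k^T}{\|d_k\|^2},$$

where $y_k$ is the change in $g(x)-A(x)\lambda_k$ along $d_k$. Since $\|y_k\|\lesssim\|d_k\|$, Algorithm II with this update terminates for every $\varepsilon>0$ under Assumptions 3.1 alone. The matrices (4.6), by contrast, are constructed for the purpose, and we do not claim that a standard update makes Algorithm I fail.

Like Powell and Yuan, we accept every step that reduces the merit function, and our global conclusion concerns only the lower limit of $\chi_k$. Yuan (1998) shows that trust region methods with this acceptance rule can have nonstationary limit points even without constraints. We have also retained the independence of the constraint gradients. The admissible growth of $B_k$ when $A(x)$ can lose rank is not determined here.
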